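# Rewritability into Monadic Disjunctive Datalog with One Predicate Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Ontology-mediated queries based on the description logic $\mathcal{ALC}$ can be rewritten into monadic disjunctive datalog. It is decidable whether the rewriting can do without auxiliary (IDB) predicates, since this is first-order rewritability. We show that decidability ends there. First, for every fixed $k\ge1$, it is undecidable whether $k$ IDB predicates suffice. This holds for atomic queries over a fixed data schema, even if a program with $k+1$ predicates is given. Second, for Boolean atomic queries, we classify the problem of replacing the ontology by a fixed satisfiable $\mathcal{ALC}$-ontology over fresh symbols, with a new union of conjunctive queries. Depending on that ontology, the problem is first-order rewritability, trivial, or undecidable. Third, it is undecidable whether the constraint satisfaction problem of a finite digraph is definable in MMSNP with one second-order quantifier. The reductions are from contractibility of loops in simplicial complexes.

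## 1. Introduction

An ontology-mediated query combines a database query with a logical theory and asks for the answers that hold in all models of the theory and the data. Such queries are usually evaluated by rewriting them into a simpler language. It is therefore important to know for which target languages the existence of a rewriting can be decided.

Bienvenu, ten Cate, Lutz, and Wolter [2] showed that unions of conjunctive queries (UCQs) mediated by $\mathcal{ALC}$-ontologies are exactly as expressive as monadic disjunctive datalog (MDDlog) and as the complement of Feder and Vardi's logic MMSNP. They also showed that Boolean atomic queries (BAQs) correspond to constraint satisfaction problems (CSPs). From the link with CSPs they derived that first-order (FO) rewritability of atomic queries is decidable.

Their translation from MDDlog into $\mathcal{ALC}$ uses one axiom for each IDB predicate, and that axiom only offers a binary choice. The number of IDB predicates, not counting the goal, thus measures how much reasoning by cases a query needs. With $k$ predicates, one evaluates a Boolean query by running a UCQ on every assignment of $k$ bits to each data element. FO-rewritability is the case $k=0$. The aim of this paper is to determine whether its decidability extends to any larger $k$. It does not.

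In Section 3, we prove the main theorem. It concerns the *color number* of a Boolean query, which is the least number of cases per element that the query needs. From a loop in a finite simplicial complex and a number $c\ge3$, we construct an ($\mathcal{ALC}$,BAQ) query whose color number is at most $2$ if the loop is contractible, and exactly $c$ otherwise.

In Section 4, we conclude that rewritability into MDDlog with $k$ IDB predicates is undecidable for each $k\ge1$. Moreover, passing from two predicates to one can increase the size of a program by more than any computable function. We then take an arbitrary satisfiable $\mathcal{ALC}$-ontology over fresh symbols as the target of the rewriting. Among the resulting problems, FO-rewritability is the only one that is neither trivial nor undecidable.

In Section 5, we transfer undecidability to CSPs of finite digraphs. We also show that the color number is computable for those CSPs whose complement is definable in monadic datalog without disjunction.

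**Related Work.** The decidability results of [2], which for FO-rewritability rest on [12], have been extended considerably. For MMSNP, one can decide rewritability into FO and monadic datalog [7], into datalog [16], and into a CSP [8]. Containment and FO-rewritability remain decidable for guarded monotone SNP [1]. The undecidability results we know of in this area have more powerful inputs, such as ontologies with functional roles [2], non-monadic datalog programs [19], or promise CSPs [13]. Our input can be a single finite digraph.

The presentation of MMSNP by colors and forbidden patterns is developed in [14]. The normal forms of [3] remove redundant colors from sentences of a restricted shape, but bringing a sentence into that shape adds colors. Otto [18] proved that the number of quantifiers induces a strict hierarchy in monadic NP. Queries mediated by a single covering axiom are studied in [10]. To our knowledge, it was not known whether the least number of colors, quantifiers, or IDB predicates is computable.

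The triangle in Section 3.2 is borrowed from the undecidability proofs for distributed tasks by Gafni and Koutsoupias [9] and Herlihy and Rajsbaum [11], where it is known as loop agreement. The work here lies in making such a triangle arise from a shortage of colors, and in proving that it is the only obstacle to using two. We also use the standard arc consistency procedure [6], and the complete bipartite subgraphs that underlie the topological approach to graph homomorphisms (see [15]).

## 2. Preliminaries

**Instances and Queries.** We use the terminology of [2]. An *instance* $D$ over a schema $\mathbf S$ is a finite set of facts, which we assume to be non-empty. Its set of elements is $\mathsf{adom}(D)$. Queries are Boolean unless stated otherwise, and we identify positive existential sentences with UCQs.

The *ontology-mediated query* $(\mathbf S,\mathcal O,q)$ has value $1$ on $D$ if $q$ holds in all finite models of $\mathcal O$ that contain $D$, and value $0$ otherwise. The language $(\mathcal L,\mathcal Q)$ consists of all such queries with $\mathcal O$ in $\mathcal L$ and $q$ in $\mathcal Q$. BAQs have the form $\exists x\,A(x)$, and atomic queries (AQs) are the unary queries $A(x)$. For a finite structure $T$, the query $\mathrm{coCSP}(T)$ has value $1$ on $D$ if there is no homomorphism $D\to T$.

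An *MDDlog program* over $\mathbf S$ is a negation-free disjunctive datalog program whose IDB predicates other than $\mathsf{goal}$ are unary. We never count $\mathsf{goal}$ among the IDB predicates. An *MMSNP sentence* has the form $\exists X_1\cdots\exists X_k\forall\mathbf x\,\varphi$, where $\varphi$ is a conjunction of such rules with IDB predicates $X_1,\dots,X_k$ and possibly empty heads.

We need three results from [2]. All translations in them are effective.

- **(F1)** ($\mathcal{ALC}$,UCQ), MDDlog, and complemented MMSNP are equally expressive, and containment is decidable for them, also for non-Boolean queries (Theorems 1 and 10, Proposition 2).
- **(F2)** Over schemas of arity at most two, ($\mathcal{ALC}$,BAQ), its extension with inverse roles, and coCSP are equally expressive (Theorem 12).
- **(F3)** An ($\mathcal{ALC}$,BAQ) query is FO-rewritable iff it is equivalent to a UCQ. Deciding this is NExpTime-complete (Proposition 4, Theorem 17).

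**Colors.** A *$c$-coloring* of $D$ adds, for each $d\in\mathsf{adom}(D)$, exactly one of the facts $\mathsf{Col}_1(d),\dots,\mathsf{Col}_c(d)$. It is *$q$-free* if the UCQ $q$ is false in it. We say that $q$ *defines $Q$ with $c$ colors* if, for all $D$,
$$Q(D)=0\iff D\text{ has a }q\text{-free }c\text{-coloring}.$$
The *color number* $\mathrm{col}(Q)$ is the least $c$ for which such a $q$ exists, and $\infty$ if there is none. Any larger number of colors then works too, since $q$ can forbid the extra ones.

By splitting disjuncts into cases, we can make $q$ *normal*. This means that its disjuncts are non-empty and equality-free, and that each variable occurs in an $\mathbf S$-atom and in exactly one color atom.

**Example 1.** We have $\mathrm{col}(\mathrm{coCSP}(T))\le|T|$, using the elements of $T$ as colors. The gap can be arbitrarily large. The query "there is a directed walk of length $n$" has color number $1$, while its smallest template has $n$ elements.

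The following routine lemma is proved in Appendix A.

**Lemma 1.** *Let $Q$ and $Q'$ be Boolean queries over $\mathbf S$.*

1. *$\mathrm{col}(Q)\le c$ iff $Q\equiv(\mathbf S,\{\top\sqsubseteq\mathsf{Col}_1\sqcup\dots\sqcup\mathsf{Col}_c\},q)$ for some UCQ $q$.*
2. *$\mathrm{col}(Q)\le2^k$ iff $Q$ is defined by an MDDlog program with at most $k$ IDB predicates iff its complement is defined by an MMSNP sentence with at most $k$ second-order variables. The translations are effective. In particular, $\mathrm{col}(Q)=1$ iff $Q$ is equivalent to a UCQ.*
3. *$\mathrm{col}(Q\wedge Q')\le\max(\mathrm{col}(Q),\mathrm{col}(Q'))$.*

**Loops.** A *loop instance* $(X,\gamma)$ consists of

- a finite simplicial complex $X$ of dimension at most two in which every clique of the $1$-skeleton spans a simplex, and
- an induced cycle $\gamma=(p_0,\dots,p_{\ell-1})$ of the $1$-skeleton with $\ell\ge4$. Its indices are read modulo $\ell$.

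Deciding whether $\gamma$ is contractible in $X$ is $\Sigma^0_1$-hard, because the uniform word problem for finitely presented groups is [4, 17]. Indeed, take the complex of a presentation and glue one boundary circle of an annulus along the given word. Triangulate, pass to the barycentric subdivision, and let $\gamma$ be the other boundary circle.

## 3. Colors and Contractible Loops

We show that the color number of a query can encode the contractibility of a loop. Throughout this section, $\mathbf S=\{R,L,V\}$, with $R$ and $L$ binary and $V$ unary.

**Theorem 1.** *Given a loop instance $(X,\gamma)$ and $c\ge3$, one can compute an ($\mathcal{ALC}$,BAQ) query $Q$ over $\mathbf S$, and a UCQ that defines it with $c$ colors, such that*

1. *if $\gamma$ is contractible, then $\mathrm{col}(Q)\le2$;*
2. *otherwise, $\mathrm{col}(Q)=c$.*

We first describe the idea. The query expresses that a list homomorphism problem has no solution. The target graph is $X$ with a large tree attached, and each edge of the input graph is represented by a long path. With $c$ colors, such a path can record where in the target the edge is mapped. With fewer colors, three leaves of the tree must receive the same record. The lists are chosen so that confusing three leaves is harmless only if $\gamma$ is contractible. If it is, then it suffices to record a small neighborhood of the edge without its location in the tree, and this can be done with two colors.

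### 3.1 The Query

**The Target Graph.** Let $t\ge3$ be a number that we fix below. Let $W$ be the tree of words of length at most $t$ over $\{1,\dots,c\}$, with tree distance $\mathrm{dist}$. We write $w\preceq w'$ if $w$ is a prefix of $w'$, and $w|_j$ for the prefix of $w$ of length $\min(j,|w|)$.

Let $Z$ be the graph on $W\times\{-1,0,1\}$ in which $(w,y)$ and $(w',y')$ are adjacent if $\mathrm{dist}(w,w')\le1$ and $|y-y'|\le1$. The graph $H$ is the union of $Z$ and the $1$-skeleton of $X$, where $(\varepsilon,y)$ is identified with $p_y$ and every vertex has a self-loop. We write $\sim$ for adjacency in $H$. Each vertex has at most
$$\Delta=|X|+3(c+2)$$
neighbors, where $|X|$ is the number of vertices of $X$.

The *word* of a vertex $(w,y)$ is $w$, and the word of a vertex of $X$ is $\varepsilon$. Adjacent vertices have words at distance at most $1$.

**Lists.** Let $\Lambda$ be the set of the $c^{t-1}$ words of length $t$ that end in $1$, ordered lexicographically. For $a\in\Lambda$ and for $a<b$ in $\Lambda$, define the *lists*
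$$U_{aa}=\{(a,0)\},$$
$$U_{ab}=\{(a,0)\}\cup\{(w,1)\mid w\preceq a\}\cup\{p_1,\dots,p_{\ell-1}\}\cup\{(w,-1)\mid w\preceq b\}\cup\{(b,0)\}.$$
Thus $U_{ab}$ leads from the leaf $a$ to the root, around $\gamma$, and on to the leaf $b$. Number the lists from $1$ to $M$.

**Cells and Shapes.** For $A\subseteq H$, let $N(A)$ be the set of vertices adjacent to all elements of $A$, and let $\hat A=A\cup N(A)$. We call $A$ a *cell* if $A$ and $N(A)$ are non-empty.

The *stem* of a cell $A$ is the longest common prefix of the words in $\hat A$, with its last letter removed if it has one. The *shape* of $A$ is the pair $(d,A^-)$, where $d$ is the length of the stem and $A^-$ results from $A$ by deleting the first $d$ letters of every word. A cell is determined by its shape and its stem. Put
$$m=|X|+3(c+c^2+c^3)+\lceil\log_2(t+1)\rceil.$$

**Lemma 2.** *Let $A$ be a cell with stem $\sigma$.*

1. *Any two words in $\hat A$ have distance at most $2$.*
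2. *The word of any neighbor of an element of $\hat A$ begins with $\sigma$.*
3. *If $A'\ne A$ is a cell of the same shape, then the two stems are distinct and have the same positive length. Words in $\hat A$ and words in $\hat A'$ have distance at least $4$.*
4. *There are at most $2^m$ shapes.*

*Proof.* Any two elements of $\hat A$ are adjacent or have a common neighbor, which gives Point 1. If $\sigma\ne\varepsilon$, then all words in $\hat A$ properly extend $\sigma$. This gives Point 2 and, since shape and stem determine the cell, Point 3.

By Point 1, the words in $\hat A$ exceed their longest common prefix by at most two letters. Hence $A^-$ consists of vertices whose words have length at most $3$. There are $|X|+3(c+c^2+c^3)$ such vertices and at most $t+1$ values of $d$, which gives Point 4. ∎

Assign distinct *codes* in $\{1,2\}^m$ to the shapes. Put $s_0=\Delta^2m$ and $s=s_0+t$. Since $s_0=O(\log t)$ for fixed $X$ and $c$, we can find, and now fix, a $t\ge3$ with
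$$c^{t-1}>2(c-1)^s.\tag{1}$$

**Solutions.** Let $D$ be an $\mathbf S$-instance.

- A *node* is an element of $V$.
- A *link* from $u$ to $v$ is a directed $R$-walk $u=z_0,\dots,z_s=v$ between nodes.
- A node *has* the list with number $\nu$ if a directed $L$-walk of length $\nu$ leads from it to a node.
- An element has *position* $j\in\{0,\dots,s-1\}$ if a directed $R$-walk of length $j$ leads from a node to it.

We call $D$ *layered* if no element has two positions. A *solution* maps each node $v$ to a vertex $h(v)$ of $H$ that lies in all lists of $v$, such that $h(u)\sim h(v)$ whenever there is a link from $u$ to $v$. Define
$$Q(D)=0\iff D\text{ is layered and has a solution}.$$

Then $Q\equiv(\mathbf S,\mathcal O,\exists x\,\mathsf{Goal}(x))$, where $\mathcal O$ consists of $\mathsf{Goal}\sqsubseteq\bot$ and the following inclusions. Exponents denote nested restrictions.
$$\begin{array}{ll}
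V\sqsubseteq\mathsf{Pos}_0\sqcap\bigsqcup_{x\in H}\mathsf{Val}_x\\
\mathsf{Pos}_j\sqsubseteq\forall R.\mathsf{Pos}_{j+1}&\text{for }0\le j<s-1\\
\mathsf{Pos}_j\sqcap\mathsf{Pos}_{j'}\sqsubseteq\bot&\text{for }j\ne j'\\
\mathsf{Val}_x\sqcap\exists R^s.\mathsf{Val}_{x'}\sqsubseteq\bot&\text{for }x\not\sim x'\\
\mathsf{Val}_x\sqcap\exists L^\nu.V\sqsubseteq\bot&\text{for }x\text{ not in the list with number }\nu.
\end{array}$$
Indeed, the positions and a solution expand a layered instance to a model of $\mathcal O$. Conversely, a model that contains $D$ shows that $D$ is layered and provides a solution.

Theorem 1 follows from Lemmas 3, 5, and 6 below.

### 3.2 Saving a Color Contracts the Loop

**Lemma 3.** *If $\mathrm{col}(Q)\le c-1$, then $\gamma$ is contractible.*

*Proof.* Let $q$ be normal and define $Q$ with $c-1$ colors, with at most $k$ variables in each disjunct.

*An instance with many rings.* The instance $D_0$ contains, for each $a\in\Lambda$, a directed $R$-cycle of length $s$ with exactly one node $v_a$. We call it the *ring* of $a$. It also contains one $L$-path $o_{M-1}\to\dots\to o_0$, whose only node is $o_0$. Finally, it contains $L(v_a,o_{\nu-1})$ whenever the list with number $\nu$ contains $(a,0)$.

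This instance is layered and has a solution with $h(v_a)=(a,0)$. Fix a $q$-free $(c-1)$-coloring of it. By (1), there are $a_1<a_2<a_3$ whose rings are colored identically, position by position.

*A triangle.* A *point* is a triple $(i_1,i_2,i_3)$ of non-negative integers with sum $3k+3$. Two distinct points are *adjacent* if they differ by at most $1$ in each coordinate. This is the standard triangulation of a triangle. Assign the list $U_{a_ja_j}$ to the $j$-th corner, where $i_j=3k+3$. For $j<j'$, assign $U_{a_ja_{j'}}$ to all points on the side between the $j$-th and the $j'$-th corner.

The instance $D_1$ has the points as nodes. It has a fresh $R$-path of length $s$ for each ordered pair of adjacent points. Whenever a point is assigned the list with number $\nu$, a fresh $L$-path of length $\nu$ leads from it to a fresh node. Color the points and the $R$-paths like the three rings. On an $L$-path of length $\nu$, color the element at distance $i<\nu$ from the end like $o_i$.

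We claim that this coloring is $q$-free. Let $D_1^j$ be the colored subinstance induced by the points with $i_j>0$, the $R$-paths between them, and their $L$-paths. All lists of these points contain $(a_j,0)$. So $D_1^j$ maps homomorphically to the colored $D_0$, with all points sent to $v_{a_j}$.

Now let $Y$ be a connected set of at most $k$ elements of $D_1$. The *anchors* of an element are the element itself if it is a point, and otherwise the one or two points on its path. Elements in a common fact share an anchor, and two anchors of the same element are adjacent. Hence all anchors of $Y$ lie within distance $k$ of any one of them. That anchor has a coordinate $i_j\ge k+1$, so $Y$ lies in $D_1^j$.

Thus, if a disjunct of $q$ had a match in $D_1$, each of its connected components would have a match in $D_0$, and so would the disjunct. This proves the claim. It follows that $D_1$ has a solution $h$.

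*The contraction.* Let $\mathrm{pr}$ fix the vertices of $X$ and send $(w,y)$ to $p_y$. It preserves $\sim$. Since cliques of $X$ span simplices, $\mathrm{pr}\circ h$ is a simplicial map from the triangle to $X$.

For $a<b$, define $\eta:U_{ab}\to\{0,\dots,\ell\}$ by
$$\eta(a,0)=0,\quad\eta(w,1)=1,\quad\eta(p_i)=i,\quad\eta(w,-1)=\ell-1,\quad\eta(b,0)=\ell.$$
Then $\mathrm{pr}(x)=p_{\eta(x)}$. Moreover, $\eta$ changes by at most $1$ along edges inside $U_{ab}$. This is because $\gamma$ is induced, $p_0\notin U_{ab}$, and $a$ and $b$ differ within their first $t-1$ letters. So $\mathrm{pr}$ takes every walk in $U_{ab}$ from $(a,0)$ to $(b,0)$ to a loop at $p_0$ that is homotopic to $\gamma$.

The boundary of the triangle is therefore mapped to a loop homotopic to $\gamma\gamma\gamma^{-1}$, that is, to $\gamma$. As the map extends to the whole triangle, $\gamma$ is contractible. ∎

### 3.3 Recording a Solution on the Links

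Links can share elements, so a link cannot simply record the values of its own endpoints. It can, however, record a cell.

Consider a link $z_0,\dots,z_s$ from $u$ to $v$ in a colored instance. Divide $z_0,\dots,z_{s_0-1}$ into $\Delta^2$ consecutive *blocks* of length $m$.

- The link *displays the shape* $K$ if at least $\Delta$ blocks are colored with the code of $K$.
- It *displays the cell* $A$ if it displays the shape of $A$, and the colors of $z_{s_0},\dots,z_{s-1}$ spell a word that begins with the stem of $A$.

Given a solution $h$, a cell $A$ *fits* the link if $h(u)\in A$ and $h(v)\in N(A)$.

**Lemma 4.** *Let $D$ be layered and let $h$ be a solution.*

1. *There is a $2$-coloring of $D$ in which each link displays a shape, and each shape that it displays is the shape of a fitting cell.*
2. *There is a $c$-coloring of $D$ in which each link displays a cell, and each cell that it displays fits.*

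*Proof.* For an element $z$ with position $j$, let $A(z)$ be the set of all $h(u)$ such that $u$ is a node with an $R$-walk of length $j$ to $z$. Along a link from $u$ to $v$, we have
$$h(u)\in A(z_0)\subseteq A(z_1)\subseteq\dots\subseteq A(z_{s-1})\subseteq N(\{h(v)\}).\tag{2}$$
The last inclusion holds because every node that contributes to $A(z_{s-1})$ has a link to $v$. So all $A(z_j)$ are fitting cells, and the chain increases strictly at most $\Delta-1$ times.

For Point 1, suppose that $z$ has position $j<s_0$ and that $A(z)$ is a cell. Color $z$ with letter number $(j\bmod m)+1$ of the code of the shape of $A(z)$. Give all other elements color $1$.

Call a block of a link *steady* if $A(z_j)$ is constant on it. A steady block carries the code of the shape of that cell. At most $\Delta-1$ blocks are not steady, so each displayed shape occurs on a steady block and is the shape of a fitting cell. There are at least $\Delta(\Delta-1)+1$ steady blocks and at most $\Delta$ distinct cells $A(z_j)$. Hence some shape is displayed.

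For Point 2, recolor each $z$ with position $s_0+j-1$, where $1\le j\le t$. Pick any element of $A(z)$ and use the $j$-th letter of its word, or color $1$ if there is no such letter.

Let $A$ be any cell that fits a link from $u$ to $v$. By (2), the elements picked along the link are neighbors of $h(v)\in\hat A$. By Lemma 2(2), the word spelled by the link thus begins with the stem of $A$. Now each displayed shape is the shape of a fitting cell, and this cell is the unique displayed cell of that shape. ∎

**Lemma 5.** *One can compute a UCQ that defines $Q$ with $c$ colors.*

*Proof.* Say that $x\in H$ is *excluded* at a node $v$ if

- some list of $v$ does not contain $x$, or
- a link from $v$ displays a cell $A$ with $x\notin A$, or
- a link to $v$ displays a cell $A$ with $x\notin N(A)$.

Let $q$ state that the instance is not layered, or some link displays no cell, or all $x\in H$ are excluded at some node. As $H$ is finite and a link has finitely many possible colorings, $q$ is positive existential.

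If $Q(D)=0$, then the coloring from Lemma 4(2) is $q$-free. Conversely, given a $q$-free coloring, any choice of non-excluded values is a solution. ∎

### 3.4 Two Colors Suffice for a Contractible Loop

**Lemma 6.** *If $\gamma$ is contractible, then $\mathrm{col}(Q)\le2$.*

*Proof.* We run a fixed number $n$ of rounds of arc consistency on the displayed shapes. At each node, several places in the tree may survive for different numbers of rounds. These numbers change slowly along links, and we use them to select a point of a disc that fills $\gamma$.

**Step 1: The disc and the number of rounds.** Write $\mathrm e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. Since $\gamma$ is contractible, there is a continuous map $\varphi$ from the closed unit disc to $X$ that sends $\mathrm e(j/\ell)$ to $p_j$ and is linear in $\theta$ on the arcs between these points.

Let $G(\zeta)$ be a vertex with largest barycentric coordinate in $\varphi(\zeta)$. Break ties so that
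$$G(\mathrm e(\theta))=p_{\lfloor\ell\theta+1/2\rfloor}.$$
The coordinate of $G(\zeta)$ in $\varphi(\zeta)$ is at least $1/3$. By uniform continuity, there is a $\delta>0$ such that $G(\zeta)$ has a positive coordinate in $\varphi(\zeta')$ whenever $|\zeta-\zeta'|<\delta$. In this case $G(\zeta)$ and $G(\zeta')$ lie in a common simplex, so $G(\zeta)\sim G(\zeta')$.

Let $\lambda$ be a finite sequence over $[0,1]$ with maximum $1$. Put $\lambda_i^+=\max_{j>i}\lambda_j$ and $\lambda_i^-=\max_{j<i}\lambda_j$, where $\max\emptyset=0$. Define
$$\theta_i=\frac{\lambda_i^+-\lambda_i^-}{\lambda_i+\lambda_i^++\lambda_i^-},\qquad\omega_i=\max(\lambda_i-\tfrac12,0),\qquad f(\lambda)=\frac{\sum_i\omega_i\,\mathrm e(\theta_i)}{\sum_i\omega_i}.$$
The point $f(\lambda)$ lies in the disc and is unaffected by inserting zeros into $\lambda$. On the compact set of such sequences of length $c^t$, the map $f$ is uniformly continuous.

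Choose an integer $\mu_0\ge2(t+2)$ and put $n=(\ell-1)\mu_0$. We take $\mu_0$ so large that $|f(\lambda)-f(\lambda')|<\delta$ whenever $\lambda$ and $\lambda'$ have length $c^t$ and differ by at most $1/n$ in each entry.

**Step 2: The UCQ.** In a $2$-colored instance, an *arc* is a triple $(u,v,K)$ such that some link from $u$ to $v$ displays the shape $K$. For a node $v$, let $C_0(v)$ be the set of vertices of $H$ that lie in all lists of $v$. Let $C_{r+1}(v)$ consist of those $x\in C_r(v)$ such that

- for each arc $(v,v',K)$, some cell $A$ of shape $K$ has $x\in A$ and $N(A)\cap C_r(v')\ne\emptyset$;
- for each arc $(v',v,K)$, some cell $A$ of shape $K$ has $x\in N(A)$ and $A\cap C_r(v')\ne\emptyset$.

By induction on $r$, for each fixed $x$, the condition $x\notin C_r(v)$ is expressed by a positive existential formula in $v$. Hence there is a UCQ $q$ stating that the instance is not layered, or some link displays no shape, or $C_n(v)=\emptyset$ for some node $v$.

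If $D$ is layered and has a solution $h$, then the coloring from Lemma 4(1) satisfies $h(v)\in C_r(v)$ for all $v$ and $r$, by induction on $r$. It is therefore $q$-free.

For the converse, fix a $q$-free $2$-coloring of an instance $D$. Then $D$ is layered, and we have to construct a solution $g$. At a node that is not an endpoint of any link, any value in $C_n(v)$ will do. From now on we consider only the other nodes. Each of them occurs in an arc.

**Step 3: Clusters and profiles.** Consider an arc $(v,v',K)$. The sets $C_1(v)\cap A$, for the cells $A$ of shape $K$, cover $C_1(v)$. By Lemma 2(1) and (3), they are disjoint, and two elements lie in the same set iff their words have distance at most $2$. The same holds for the sets $C_1(v)\cap N(A)$ given by an arc $(v',v,K)$.

The resulting partition of $C_1(v)$ is thus independent of the arc. Its non-empty classes are the *clusters* of $v$. We order them lexicographically by the stems of their cells. This is also the lexicographic order on the words of arbitrary representatives, so it too is independent of the arc.

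The *lifetime* of a cluster is the largest $r\le n$ such that the cluster meets $C_r(v)$. The *profile* $\lambda(v)$ lists the lifetimes of the clusters in order. Its largest entry is $n$. Let $\mu(v)$ be its second largest entry, counted with multiplicity, or $0$ if there is only one cluster. Put
$$\Theta(v)=G(f(\lambda(v)/n)),$$
and choose some $x(v)\in C_n(v)$.

*Claim 1. If there is a link from $u$ to $v$, then $|\mu(u)-\mu(v)|\le1$ and $\Theta(u)\sim\Theta(v)$. If also $\mu(v)\le\mu_0$, then $x(u)\sim x(v)$.*

Take an arc $(u,v,K)$. For each cell $A$ of shape $K$, let $\alpha_A$ be the lifetime of $C_1(u)\cap A$ and $\beta_A$ that of $C_1(v)\cap N(A)$, where the empty set has lifetime $0$.

If $\alpha_A=r\ge2$, then $A$ contains an element of $C_r(u)$. This element lies in no other cell of shape $K$, so $N(A)$ meets $C_{r-1}(v)$. Hence $\beta_A\ge\alpha_A-1$ in all cases. Symmetrically, $\alpha_A\ge\beta_A-1$.

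There are at most $c^t$ cells of shape $K$. When they are ordered by their stems, $(\alpha_A)_A$ and $(\beta_A)_A$ are the profiles of $u$ and $v$ with zeros inserted. This gives $|\mu(u)-\mu(v)|\le1$ and, by Step 1, $\Theta(u)\sim\Theta(v)$.

Now assume $\mu(v)\le\mu_0$, and let $A$ be the cell of shape $K$ that contains $x(u)$. Then $\beta_A\ge n-1>\mu(v)$. So $C_1(v)\cap N(A)$ is the unique cluster of $v$ with lifetime $n$, and it contains $x(v)$. This proves Claim 1.

*Claim 2.*

- *(a) If $\mu(v)\le\mu_0$, then $\Theta(v)\in\{p_{-1},p_0,p_1\}$.*
- *(b) If $\lambda(v)=(\alpha,\beta)$ and $\mu(v)\ge\mu_0/2$, then $\Theta(v)\in\{p_1,\dots,p_{\ell-1}\}$. If also $\mu(v)\le\mu_0$, then $\Theta(v)=p_1$ when $\alpha=n$, and $\Theta(v)=p_{-1}$ when $\beta=n$.*

Let $\xi=\mu(v)/(n+\mu(v))$. Note that $\xi\le1/\ell$ if $\mu(v)\le\mu_0$, and that $\xi>1/(2\ell)$ if $\mu(v)\ge\mu_0/2$.

In (a), we have $\mu(v)<n/2$, so only the largest entry has a positive weight $\omega_i$. Thus $f(\lambda(v)/n)=\mathrm e(\theta_i)$ with $|\theta_i|\le\xi\le1/\ell$.

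In (b), we have $\theta_1=\beta/(\alpha+\beta)$ and $\theta_2=\theta_1-1$. Thus $f(\lambda(v)/n)=\mathrm e(\theta_1)$, where $\theta_1=\xi$ if $\alpha=n$ and $\theta_1=1-\xi$ if $\beta=n$.

In both cases, Claim 2 follows from the values of $G$ on the circle.

**Step 4: The solution.** Put $\rho(v)=\mu_0-\mu(v)$. We use $x(v)$ where $\rho(v)$ is large, use $\Theta(v)$ where it is negative, and move towards the root of the tree in between.

If $\rho(v)\le t+2$, then $\mu(v)\ge\mu_0/2>0$, so $v$ has at least two clusters. By Lemma 2(3), we can then write $x(v)=(w_v,y_v)$ with $w_v\ne\varepsilon$. If $\rho(v)\ge0$, then by Claim 2(a) we can write $\Theta(v)=p_{e_v}$ with $e_v\in\{-1,0,1\}$. Define
$$g(v)=\begin{cases}
x(v)&\text{if }\rho(v)\ge t+2,\\
(w_v,y_v)&\text{if }\rho(v)=t+1\text{ and }y_v=e_v,\\
(w_v,0)&\text{if }\rho(v)=t+1\text{ and }y_v\ne e_v,\\
(w_v|_{\rho(v)},e_v)&\text{if }0\le\rho(v)\le t,\\
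\Theta(v)&\text{if }\rho(v)\le0.
\end{cases}$$
The last two cases agree when $\rho(v)=0$.

*Links are respected.* Consider a link from $u$ to $v$. By Claim 1, $\rho(u)$ and $\rho(v)$ differ by at most $1$. If both are at most $0$, then $g(u)=\Theta(u)\sim\Theta(v)=g(v)$. Otherwise both are at least $0$, and $x(u)\sim x(v)$ by Claim 1. This settles the case where both are at least $t+2$.

In the remaining case, both lie between $0$ and $t+2$. The vertices $x(u)$ and $x(v)$ are outside $X$, so $\mathrm{dist}(w_u,w_v)\le1$ and $|y_u-y_v|\le1$. Also $|e_u-e_v|\le1$, since $\Theta(u)\sim\Theta(v)$ and $p_{-1}\not\sim p_1$.

The first coordinates of $g(u)$ and $g(v)$ are $w_u|_{\rho(u)}$ and $w_v|_{\rho(v)}$. They are prefixes of one word, and their lengths differ by at most $1$.

If both values of $\rho$ are at least $t+1$, then the second coordinates lie in $\{y_u,0\}$ and $\{y_v,0\}$, respectively. Otherwise both values are at most $t+1$, and the second coordinates lie in $\{e_u,0\}$ and $\{e_v,0\}$. Either way they differ by at most $1$. Hence $g(u)\sim g(v)$.

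*Lists are respected.* If $\rho(v)\ge t+2$, then $g(v)=x(v)\in C_0(v)$. So let $\rho(v)\le t+1$, and let $U_{ab}$ be a list of $v$. As $v$ has at least two clusters, $a<b$.

Fix an arc in which $v$ occurs. The stems of the clusters have a common length $d\ge1$. Every word in $U_{ab}$ is a prefix of $a$ or of $b$, so each of these stems is $a|_d$ or $b|_d$. Hence $a|_d<b|_d$ and there are exactly two clusters. The first is contained in $\{(a,0)\}\cup\{(w,1)\mid w\preceq a\}$, and the second in $\{(b,0)\}\cup\{(w,-1)\mid w\preceq b\}$.

If $\rho(v)\le0$, then $g(v)\in U_{ab}$ by Claim 2(b). If $\rho(v)>0$ and $x(v)$ lies in the first cluster, then $e_v=1$ by Claim 2(b). In that case $g(v)$ is either $x(v)$ or $(w_v|_{\rho(v)},1)$ with $w_v\preceq a$, and both lie in $U_{ab}$. The case of the second cluster is symmetric.

Thus $g$ is a solution, and $q$ defines $Q$ with two colors. ∎

## 4. Colors and Rewritability

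We apply Theorem 1 to rewritings into disjunctive datalog and to rewritings over a fixed ontology.

### 4.1 The Number of IDB Predicates

**Theorem 2.** *Fix $k\ge1$. Deciding whether a given query is equivalent to an MDDlog program with at most $k$ IDB predicates is $\Sigma^0_1$-complete for each of the following classes of inputs over the schema $\{R,L,V\}$:*

1. *($\mathcal{ALC}$,BAQ) queries;*
2. *($\mathcal{ALC}$,AQ) queries;*
3. *Boolean MDDlog programs with $k+1$ IDB predicates.*

*Hardness holds even under the promise that either one predicate suffices or $k$ do not.*

*Proof.* For membership in $\Sigma^0_1$, enumerate programs and test equivalence using (F1). For hardness, apply Theorem 1 with $c=2^k+1\le2^{k+1}$. Points 1 and 3 then follow from Lemma 1(2).

For Point 2, let $Q'=(\mathbf S,\mathcal O,\mathsf{Goal}(x))$, with $\mathcal O$ as in Section 3.1. This query returns $\mathsf{adom}(D)$ if $Q(D)=1$, and $\emptyset$ otherwise. A program for $Q$ becomes one for $Q'$ when we replace its goal heads by $\bot$ and declare $\mathsf{goal}$ unary.

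Conversely, let a program with $k$ IDB predicates define $Q'$. Put $D^+=D\cup\{V(o)\}$ for a fresh element $o$. Then $Q(D^+)=Q(D)$. So $Q(D)=0$ iff the IDB predicates can be interpreted on $D^+$ such that all non-goal rules hold and no goal rule derives $\mathsf{goal}(o)$. For each of the $2^k$ interpretations at $o$, this says that $D$ has a $2^k$-coloring free of a certain UCQ. By Lemma 1(3), $\mathrm{col}(Q)\le2^k$. ∎

Since the promise version is undecidable for every $k$, no algorithm approximates the least number of IDB predicates within any constant factor. The theorem also rules out every computable bound on the size of rewritings.

**Theorem 3.** *There is no computable function $F$ with the following property: whenever a Boolean MDDlog program $\Pi$ with two IDB predicates is equivalent to a program with at most one, it is equivalent to such a program of size at most $F(|\Pi|)$.*

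*Proof.* Otherwise, we could test the finitely many candidates using (F1). This contradicts Theorem 2(3) for $k=1$. ∎

### 4.2 Rewriting over a Fixed Ontology

Fix a satisfiable $\mathcal{ALC}$-ontology $\mathcal O'$. Let $Q$ be a Boolean query whose schema $\mathbf S$ shares no symbol with $\mathcal O'$. We call $Q$ *rewritable over $\mathcal O'$* if $Q\equiv(\mathbf S,\mathcal O',q)$ for some UCQ $q$. For $\mathcal O'=\emptyset$, this is UCQ-rewritability.

The notion depends on a single invariant of $\mathcal O'$. A *test* is a pair $(\Gamma,B)$ of finite sets of connected conjunctive queries over the symbols of $\mathcal O'$, where those in $\Gamma$ are unary and those in $B$ are Boolean. A finite model of $\mathcal O'$ is *admissible* if it satisfies no member of $B$. The *type* of an element is the set of members of $\Gamma$ that it satisfies.

Among the types realized in admissible models, count those that are minimal under inclusion. The *capacity* $\mathrm{cap}(\mathcal O')\in\{1,2,\dots,\infty\}$ is the supremum of this count over all tests.

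**Proposition 1.** *A Boolean query $Q$ whose schema shares no symbol with $\mathcal O'$ is rewritable over $\mathcal O'$ iff $\mathrm{col}(Q)$ is finite and at most $\mathrm{cap}(\mathcal O')$.*

The proof uses the pointwise extensions of [2] and is given in Appendix B.

**Theorem 4.** *Let $\mathcal O'$ be a satisfiable $\mathcal{ALC}$-ontology. Consider the problem of deciding whether a given ($\mathcal{ALC}$,BAQ) query, whose data schema shares no symbol with $\mathcal O'$, is rewritable over $\mathcal O'$.*

1. *If $\mathrm{cap}(\mathcal O')=1$, the problem is FO-rewritability and is NExpTime-complete.*
2. *If $2\le\mathrm{cap}(\mathcal O')<\infty$, the problem is undecidable.*
3. *If $\mathrm{cap}(\mathcal O')=\infty$, the answer is always yes.*

*Proof.* We use Proposition 1. Point 1 follows from Lemma 1(2) and (F3). Point 2 follows from Theorem 1 with $c=\mathrm{cap}(\mathcal O')+1$, after renaming $R$, $L$, and $V$ if necessary. Point 3 follows from (F2) and Example 1. ∎

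**Example 2.** All three cases occur. The empty ontology has capacity $1$, and the covering axiom $\top\sqsubseteq A_1\sqcup A_2$ has capacity $2$. Adding $\top\sqsubseteq\exists S.\top$ to it makes the capacity infinite. Indeed, the test with $B=\emptyset$ and the queries $\exists S^j.A_i$, for $0\le j<k$ and $i\in\{1,2\}$, has $2^k$ minimal types.

## 5. Colors and CSP

By (F2), the queries of Theorem 1 are complements of CSPs. We show that one binary relation is enough for undecidability. We then identify a class of templates for which the color number can be computed.

### 5.1 Digraphs

**Theorem 5.** *Fix $k\ge1$. It is $\Sigma^0_1$-complete to decide, given a finite digraph $T$, whether $\mathrm{CSP}(T)$ is definable by an MMSNP sentence with at most $k$ second-order variables. Hardness holds even under the promise that either one variable suffices or $k$ do not.*

*Proof.* Membership in $\Sigma^0_1$ follows from (F1) and (F2). For hardness, we use the familiar technique of encoding relations by oriented paths [6].

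For $1\le i\le5$, let $P_i$ be the path that consists of $i+1$ forward edges, one backward edge, and $7-i$ forward edges. It has nine edges. It starts at level $0$ and ends at level $7$, and its inner vertices lie at levels $1$ to $6$. Write $P_i(x,z)$ for the conjunctive query that asks for a homomorphic image of $P_i$ from $x$ to $z$.

Each digraph $F$ gives an $\{R,L,V\}$-instance $F^\circ$ by
$$R(x,y)\Leftrightarrow\exists z\,(P_1(x,z)\wedge P_2(y,z)),\qquad L(x,y)\Leftrightarrow\exists z\,(P_3(x,z)\wedge P_4(y,z)),\qquad V(x)\Leftrightarrow\exists z\,P_5(x,z).$$
Take $Q$ from Theorem 1 with $c=2^{46k}+1$. Put $Q^\circ(F)=Q(F^\circ)$, with value $0$ if $F^\circ$ is empty.

In the ontology of Section 3.1, replace $V$ and the restrictions on $R$ and $L$ by nested restrictions along these paths, using the edge relation and its inverse. The result defines $Q^\circ$. By (F2), we can thus compute a digraph $T$ with $Q^\circ\equiv\mathrm{coCSP}(T)$. By Theorem 1 and Lemma 1(2), it remains to prove
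$$\mathrm{col}(Q^\circ)\le\mathrm{col}(Q)\le\mathrm{col}(Q^\circ)^{46}.$$
For the first inequality, substitute the three definitions into a normal UCQ that defines $Q$.

For the second, we turn an instance $D$ into a digraph $D^*$ as follows.

- Attach fresh copies of $P_1,\dots,P_5$, by their first vertices, to each element $d$.
- Delete the last edge of the copies of $P_2$ and $P_4$. Delete the last edge of the copy of $P_5$ unless $V(d)\in D$.
- For each fact $R(d,d')$, add an edge from the last inner vertex of the $P_2$ at $d'$ to the end of the $P_1$ at $d$. Treat $L$-facts in the same way, using $P_4$ and $P_3$.

The digraph $D^*$ has levels $0$ to $7$, and each edge goes up one level. So a homomorphic image of $P_i$ starts at some $d\in\mathsf{adom}(D)$, stays among the inner vertices of one path $P_j$ attached to $d$, and then reaches level $7$. As it has only nine edges, it traverses $P_j$ without turning back, and hence $i=j$. It follows that $(D^*)^\circ=D$, and so $Q(D)=Q^\circ(D^*)$.

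Each $d$ accounts for $46$ vertices, including itself and those that have become isolated. A coloring of $D^*$ is therefore described by a coloring of $D$ with $46$-tuples of colors. Whether an edge leads from the $i$-th vertex of $d$ to the $j$-th vertex of $d'$ is expressed by one of the formulas $\bot$, $d=d'$, $d=d'\wedge V(d)$, $R(d',d)$, and $L(d',d)$. Hence a normal UCQ over colorings of $D^*$ translates into a UCQ over colorings of $D$. This proves the second inequality. ∎

### 5.2 Templates with Tree Duality

A template $T$ has *tree duality* if every instance that does not map to $T$ receives a homomorphism from a tree that does not map to $T$. This is equivalent to the definability of $\mathrm{coCSP}(T)$ in monadic datalog [6].

**Theorem 6.** *Given a finite template $T$ with tree duality over a schema of arity at most two, one can compute $\mathrm{col}(\mathrm{coCSP}(T))$.*

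*Proof.* If $T$ has no facts, the answer is $1$. Otherwise, regard $T$ as an instance.

Call a tree *bad* if it has degree at most $|T|$ and does not map to $T$. A minimal tree that does not map to $T$ is bad, because at each element, one branch per value of $T$ suffices to exclude all values. We claim that $\mathrm{col}(\mathrm{coCSP}(T))\le c$ iff there are a $c$-coloring $T'$ of $T$ and a number $k$ such that

> (∗) every $c$-coloring of a bad tree has a substructure with at most $k$ elements that does not map to $T'$.

Suppose that $q$ defines $\mathrm{coCSP}(T)$ with $c$ colors. Let $T'$ be a $q$-free coloring of $T$, and let $k$ bound the number of variables in $q$. Every coloring of a bad tree contains a match of $q$, and the image of the match does not map to $T'$.

Conversely, assume (∗). Let $q$ be the disjunction of all colored structures with at most $k$ elements that do not map to $T'$. If $D\to T$, pulling back the colors of $T'$ gives a $q$-free coloring of $D$. If $D\not\to T$, then a bad tree maps to $D$. Any coloring of $D$ pulls back to this tree, and so satisfies $q$ by (∗). This proves the claim.

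Colcombet and Löding [5] proved that boundedness is decidable for cost monadic logic over finite ranked trees. In particular, given monadic second-order formulas $\psi$ and $\psi'(Y)$, one can decide whether there is a $k$ such that every tree satisfying $\psi$ has a set $Y$ with $|Y|\le k$ satisfying $\psi'(Y)$. For fixed $T'$, the existence of a $k$ with (∗) is a question of this form. There are finitely many $c\le|T|$ and finitely many $T'$ to try. ∎

## 6. Conclusion

For ontology-mediated queries based on $\mathcal{ALC}$, one can decide whether reasoning by cases can be eliminated altogether, but not whether a single binary choice per element suffices.

We leave two questions open. The first is whether the color number is computable for all queries with PTime data complexity. Theorem 6 covers only CSPs with tree duality, but the topological restrictions that Taylor polymorphisms impose [15] suggest that our reduction cannot be carried out with tractable queries. The second is whether the least number of IDB predicates is computable when the rewriting itself must be free of disjunction.

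## Appendix A. Proofs for Section 2

*Proof of Lemma 1.* For Point 1, every $c$-coloring of $D$ is a model of the covering axiom, and every model that contains $D$ contains a $c$-coloring of $D$. The claim follows because UCQs are monotone.

For Point 2, identify the $2^k$ colors with the subsets of $\{X_1,\dots,X_k\}$. A Boolean program with these IDB predicates becomes an MMSNP sentence for the complement when $\mathsf{goal}$ is replaced by $\bot$.

The negation of the first-order part of an MMSNP sentence is existential, and it is positive in $\mathbf S$ and in equality. Replacing each literal $X_j(x)$ or $\neg X_j(x)$ by the corresponding disjunction of color atoms turns it into a UCQ.

Finally, each disjunct of a normal UCQ gives a rule. Its body consists of the $\mathbf S$-atoms of the disjunct and the atoms $X_j(x)$ with $X_j$ in the color of $x$. Its head is the disjunction of the remaining atoms $X_j(x)$, or $\mathsf{goal}$ if there are none. A coloring is free of the UCQ iff it satisfies all the non-goal rules and triggers no goal rule.

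For Point 3, let $q$ and $q'$ define $Q$ and $Q'$ with the same colors. A coloring is $(q\wedge q')$-free iff it is $q$-free or $q'$-free. So $q\wedge q'$ defines $Q\wedge Q'$. ∎

## Appendix B. Proofs for Section 4

*Proof of Proposition 1.* A *pointwise extension* of $D$ is the union of $D$ with pairwise disjoint finite models $M_d$ of $\mathcal O'$, one for each $d\in\mathsf{adom}(D)$. Here $M_d$ interprets only the symbols of $\mathcal O'$ and shares exactly the element $d$ with $D$. Every pointwise extension is a model of $\mathcal O'$, since $\mathcal{ALC}$-ontologies are preserved under disjoint unions and $\mathcal O'$ does not mention $\mathbf S$.

"If". Choose a test $(\Gamma,B)$ whose minimal types are $\tau_1,\dots,\tau_c$, where $c\ge\mathrm{col}(Q)$. Let $q$ be normal and define $Q$ with $c$ colors. Obtain $q'$ by replacing each atom $\mathsf{Col}_i(x)$ with $\bigwedge\tau_i(x)$ and adding the members of $B$ as disjuncts.

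Given a $q$-free coloring $\chi$ of $D$, take a pointwise extension in which each $M_d$ is admissible and realizes $\tau_{\chi(d)}$ at $d$. The members of $B$ are connected, so they are false in the extension. The members of $\Gamma$ are connected and the $\tau_i$ are incomparable, so $\bigwedge\tau_i$ holds at $d$ only for $i=\chi(d)$. The variables of $q$ occur in $\mathbf S$-atoms and can only be matched in $\mathsf{adom}(D)$. Thus $q'$ is false in the extension.

Conversely, a finite model of $\mathcal O'$ that contains $D$ and falsifies $q'$ is admissible. Color each $d$ with some $i$ such that $\tau_i$ is contained in the type of $d$. This coloring is $q$-free. Hence $Q\equiv(\mathbf S,\mathcal O',q')$.

"Only if". Let $Q\equiv(\mathbf S,\mathcal O',q)$, where $q$ is equality-free and has at most $k$ variables. Suppose that a finite model of $\mathcal O'$ contains $D$ and falsifies $q$. Attach at each $d\in\mathsf{adom}(D)$ a copy of its reduct to the symbols of $\mathcal O'$. The resulting pointwise extension maps homomorphically to the model, and so also falsifies $q$. We therefore need only consider pointwise extensions.

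Let $\Gamma$ and $B_0$ consist of all connected unary and Boolean conjunctive queries, respectively, over the symbols of $\mathcal O'$ with at most $k$ variables. Split the atoms over these symbols in a disjunct of $q$ into connected components. In a pointwise extension, each component is matched inside a single $M_d$, and all variables that it shares with $\mathbf S$-atoms are sent to $d$.

Identify these shared variables within each component. The component then becomes a member of $\Gamma$, or a member of $B_0$ if it has no shared variable. So, on pointwise extensions, $q$ is equivalent to a UCQ $\psi$ built from $\mathbf S$-atoms, members of $\Gamma$ applied to variables of $\mathbf S$-atoms, and members of $B_0$.

Consider any $B\subseteq B_0$ for which an admissible model exists, and let $\tau_1,\dots,\tau_c$ be the minimal types of the test $(\Gamma,B)$. Then $c\le\mathrm{cap}(\mathcal O')$. Obtain $q_B$ from $\psi$ by replacing

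- the members of $B$ with false and those of $B_0\setminus B$ with true, and
- each $\varphi(x)$ with $\varphi\in\Gamma$ by the disjunction of all $\mathsf{Col}_i(x)$ such that $\varphi\in\tau_i$.

Suppose that a pointwise extension of $D$ falsifies $\psi$. Let $B$ be the set of members of $B_0$ that are false in it. Then all $M_d$ are admissible. Coloring each $d$ by a minimal type contained in its type gives a $q_B$-free coloring, by monotonicity.

Conversely, given a $q_B$-free coloring, attach admissible models that realize exactly the chosen types. The resulting pointwise extension falsifies $\psi$, again by monotonicity.

Hence $Q$ is the conjunction of the finitely many queries defined by the $q_B$. By Lemma 1(3), $\mathrm{col}(Q)$ is finite and at most $\mathrm{cap}(\mathcal O')$. ∎
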